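# Minimax Factorization Bandits for Every Influence Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a known social influence network helps a factorization bandit. For every network, catalogue size, horizon, and number of observed and latent dimensions, we find the minimax regret up to logarithmic factors when candidate lists have bounded length. The network enters through one function, which counts how many users it allows to hold orthogonal preferences of a given strength. This function fixes a user-side cost and an item-side cost, and both can be polynomially smaller than for independent users. The upper bounds rest on a polynomial-time decomposition of an arbitrary influence matrix. They need no initialization and allow adaptively chosen users and candidates. Above a critical latent dimension, the minimax regret stops depending on the dimension, and it is attained by a polynomial-time algorithm that is not told the dimension.

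## Introduction

A factorization bandit recommends items while it learns a latent vector for each user and each item. In the model of (Wang, Wu, and Wang 2017), users also influence one another: a user's reward depends on a known weighted average of her neighbors' vectors. The hope is that this makes both users and items cheaper to learn.

The size of this gain has remained unknown, for two reasons. First, the regret bound for their FactorUCB algorithm assumes a properly initialized alternating least squares procedure and the correct latent dimension. It sees the network only through a sum of squared weights inside a logarithm. Second, we know of no lower bound for this model that depends on the network. Even when all item features are observed, the usual ridge analysis replaces the separate norm constraints on the users by one Euclidean ball. We show that this step can turn a sublinear guarantee into a vacuous one.

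We measure a network by the number $n_W(\delta)$ of users whose preferences, after averaging, can be mutually orthogonal and of length $\delta$. Our main tool is a greedy procedure that selects a panel of about this many users and assigns a regularization weight to every user. Each influence vector then splits into a combination of the panel's vectors, a part that is small in the weighted Euclidean norm, and a part that is small in $\ell_1$.

From this decomposition we obtain matching upper and lower regret bounds for each individual network. They identify exactly how the network reduces the cost of learning items as well as users. They also show that two dense networks with nearly the same spectrum and comparable sums of squared weights can have regret of order $\sqrt T$ and $T^{3/4}$, respectively.

## Related work

The averaging model comes from (Wu et al. 2016), where item features are fully observed. (Cesa-Bianchi, Gentile, and Zappella 2013) and (Wu and Amini 2026) instead assume smoothness over a graph and bound regret through a graph kernel. (Ma and Scarlett 2026) give a general lower bound for kernel bandits. These results concern a ball in a fixed Hilbert space, whereas our model has one constraint per user and unknown factors on both sides.

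Low-rank and clustered bandits without a network are studied by (Lee et al. 2023; Jedra et al. 2024; Lu and Zhang 2026), with the whole catalogue available at each trial. For online matrix prediction, (Hazan, Kale, and Shalev-Shwartz 2012) handle norm-bounded factors, and (Herbster, Pasteris, and Tse 2020) add side information. In the latter bound, information about users reduces only the user term.

We use several known tools. Our weights are a regularized form of $\ell_1$ Lewis weights (Lewis 1978; Cohen and Peng 2015), whose relation to volume goes back to (Ball 1991). Pairing an ellipsoidal decomposition with restricted invertibility follows the approach of (Nikolov, Talwar, and Zhang 2013) in differential privacy. Our predictor combines partialling out (Robinson 1988) with matrix exponentiated gradient (Tsuda, Rätsch, and Warmuth 2005), in the second-order form of (Cesa-Bianchi, Mansour, and Stoltz 2007). Exploration is by inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020).

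## Methodology

### The Dimension of an Influence Network

There are $N$ users and $M\ge2$ items. The known influence matrix $W=(w_1,\dots,w_N)$ has probability vectors as columns. Item $a$ has a factor $\phi_a=(x_a,v_a)\in\mathbb R^{d+l}$, where $x_a$ is observed, $v_a$ is latent and $d+l\ge1$. Call a matrix *admissible* if its columns have Euclidean norm at most one. The unknown user matrix $\Theta\in\mathbb R^{(d+l)\times N}$ and the item matrix $\Phi=(\phi_1,\dots,\phi_M)$ are admissible, and the mean reward is

$$f(u,a)=\phi_a^{\mathsf T}\Theta w_u .$$

At trial $t$, an adversary who sees the past chooses a user $u_t$ and a list $\mathcal D_t$ of at most $K$ items, where $K\ge2$. The learner picks $a_t\in\mathcal D_t$ and receives $r_t\in[-1,1]$ with conditional mean $f_t=f(u_t,a_t)$. The regret is

$$\mathbf R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal D_t}f(u_t,a)-f_t\Big).$$

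Let $\mathbf R^*(T)$ be its minimax value for the given $W$. The worst case ranges over the factors, including the observed features, the reward distributions and the adversary.

We write $\mathcal L=\ln(16NMT)$, and $A\lesssim B$ means $A\le C\mathcal L^CB$ for an absolute constant $C$. For a positive diagonal matrix $\Lambda$, let $\|y\|_{\Lambda^{-1}}^2=y^{\mathsf T}\Lambda^{-1}y$. Every admissible $\Theta$ satisfies

$$\|\Theta y\|\le\|y\|_1,\qquad \|\Theta\Lambda^{1/2}\|_F^2\le\operatorname{tr}\Lambda. \tag{1}$$

Define $n_W(\delta)$ as the largest $m$ for which there are users $u^{(1)},\dots,u^{(m)}$ and an admissible $\Theta^0\in\mathbb R^{m\times N}$ with

$$\Theta^0w_{u^{(i)}}=\delta e_i,\qquad i=1,\dots,m. \tag{2}$$

This function is nonincreasing. It is at least one for $\delta\le1$ and zero for $\delta>1$.

A user with a preference of length $\epsilon\sqrt k$ can hold $k$ independent opinions of size $\epsilon$. An item can receive $k$ independent ratings of size $\epsilon$ if $k$ such users are orthogonal. This suggests the quantities

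$$U_k(\epsilon)=\max_{1\le j\le k}j\,n_W(\epsilon\sqrt j),\qquad k^*(\epsilon)=\max\{k\ge1:n_W(\epsilon\sqrt k)\ge k\},$$

with $k^*=0$ if the set is empty. We combine them into

$$D(\epsilon)=\underbrace{U_{\min\{d+l,M\}}(\epsilon)}_{\text{user side}}+\underbrace{M\min\{l,k^*(\epsilon)\}}_{\text{item side}},\qquad \epsilon_T=\sup\{\epsilon>0:D(\epsilon)\ge\epsilon^2T\}. \tag{3}$$

The function $D$ is nonincreasing, and $T^{-1/2}\le\epsilon_T\le1$. We will show that $\epsilon_T$ is the optimal regret per trial.

### Decomposing the Network

A *panel* is a set $P$ of users whose influence vectors are linearly independent. Let $W_P$ contain these vectors and let $E_P$ be their span. Let $\Lambda_P$ minimize

$$\Psi_P(\Lambda)=\sum_{j=1}^N\Big(\lambda_j-\frac1N\ln(N\lambda_j)\Big)+\ln\det(W_P^{\mathsf T}\Lambda^{-1}W_P)$$

over positive diagonal matrices. The empty determinant is one.

For $w_u\notin E_P$, put $\Lambda'=\Lambda_{P\cup\{u\}}$, and let $\rho_u$ be the residual of $w_u$ after projection onto $E_P$ in the norm $\|\cdot\|_{\Lambda'^{-1}}$. For $w_u\in E_P$, put $\rho_u=0$. The greedy procedure at threshold $\delta$ repeatedly adds a user with $\|\rho_u\|_{\Lambda'^{-1}}>2\delta$, recomputing the residuals, until there is none.

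**Lemma 1** *Start the procedure from the empty panel, or from its output at a larger threshold. The final panel $P$ has the following properties.*

*(a) Every residual splits as $\rho_u=\rho_u'+\rho_u''$, with $\|\rho_u'\|_{\Lambda_P^{-1}}\le2\delta$ and $\|\rho_u''\|_1\le2\delta$.*

*(b) If $\delta>1$, then $P$ is empty. Otherwise, with $\ell=\ln(2/\delta)$,*

$$\frac{n_W(7\delta)-1}{2}\le|P|\le14\,\ell\;n_W\big(\delta/\sqrt{32\ell}\big).$$

Thus $n_W$ can be estimated in polynomial time, up to logarithmic factors in size and scale. Running times count arithmetic operations. They treat eigendecompositions, and a geometrically convergent iteration for $\Lambda_P$, as exact. All proofs are in the supplementary material.

Running the procedure at decreasing thresholds gives the features that our algorithms use.

**Lemma 2** *Let $T^{-1/2}\le\epsilon\le1$ and let $1\le k\le M$ be an integer. In polynomial time one can compute an $m$-dimensional subspace $E$, positive diagonal matrices $\Lambda_0,\Lambda$, a number $\beta$ with $\epsilon\le\beta\lesssim\epsilon$, and decompositions*

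$$w_u=c_u+s_u+z_u,\qquad s_u=s_u'+s_u'',\qquad c_u\in E,$$

*such that, for every user,*

$$\|c_u\|_{\Lambda_0^{-1}}\le5,\quad \|s_u\|_{\Lambda^{-1}}\le\beta,\quad \|z_u\|_1\le\beta,\quad \|s_u'\|_{\Lambda_0^{-1}}\le\beta\sqrt k,\quad \|s_u''\|_1\le\beta\sqrt k.$$

*Moreover, $m\lesssim n_W(\epsilon\sqrt k)$, with $m=0$ if $\epsilon\sqrt k\ge1$, and*

$$m+1=\operatorname{tr}\Lambda_0\le\operatorname{tr}\Lambda\lesssim k+U_k(\epsilon).$$

### A Bandit Solution without Initialization

For a sequence of feature vectors $\psi_t$ and a scalar or vector sequence $y$, define the ridge quantities

$$A_t=I+\sum_{i<t}\psi_i\psi_i^{\mathsf T},\qquad \omega_t=\psi_t^{\mathsf T}A_t^{-1}\psi_t,\qquad \mathsf F_t[y]=\sum_{i<t}(\psi_t^{\mathsf T}A_t^{-1}\psi_i)\,y_i .$$

Algorithm 1 runs a separate ridge regression for each item. It applies the same regression to the known vectors $s_{u_t}$, and passes the unexplained part to one matrix learner shared by all items. That part carries little preference on average, which is the source of the item-side saving. Below, $\mathsf F_t[s]$ is the forecast of the sequence $(s_{u_i})$, and clip denotes projection onto $[-1,1]$.

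**Algorithm 1**

1. **Inputs:** the output of Lemma 2 and $\gamma>0$. Initialize $H=-\ln(N+M)\,I_{N+M}$.
2. At trial $t$, receive $u_t$ and $\mathcal D_t$. For each $a\in\mathcal D_t$:
   - Evaluate $\omega_t$, $\mathsf F_t[r]$ and $\mathsf F_t[s]$ at $\psi_t=\big(\Lambda_0^{-1/2}c_{u_t},\,(k\Lambda_0)^{-1/2}s_{u_t}'\big)\otimes e_a$.
   - Form $p=\big(\Lambda^{-1/2}(s_{u_t}-\mathsf F_t[s]),\,0\big)$ and $q=(0,\,k^{-1/2}e_a)$ in $\mathbb R^{N+M}$.
   - Call $a$ *regular* if $\omega_t\le1$ and $\|p\|\le1$.
   - Set $\hat f(a)=\operatorname{clip}(\mathsf F_t[r]+p^{\mathsf T}e^Hq)$ if $a$ is regular, and $\hat f(a)=0$ otherwise.
3. Let $\hat a$ maximize $\hat f$. Choose each $a\ne\hat a$ with probability $1/\big(K+\gamma(\hat f(\hat a)-\hat f(a))\big)$, and $\hat a$ with the remaining probability.
4. Observe $r_t$ and update the ridge statistics with the chosen item's feature vector.
5. If $a_t$ was regular, use its vectors $p,q$ to add $\ln\big(I+\tfrac14(r_t-\hat f(a_t))(pq^{\mathsf T}+qp^{\mathsf T})\big)$ to $H$.

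Write $\hat f_t$ for the prediction on the chosen item, and $\mathcal E=\mathbb E\sum_t(\hat f_t-f_t)^2$.

**Lemma 3** *For every $d$ and $l$, Algorithm 1 satisfies*

$$\mathcal E\lesssim B_1:=\beta^2T+M(m+k)+\operatorname{tr}\Lambda.$$

We choose $k\le M$ and a power of two $\epsilon\in[T^{-1/2},1]$ to minimize $B_1$, and set $\gamma=\sqrt{KT/B_1}$. This takes polynomial time and uses neither $d$ nor $l$.

When $l$ is small, a second predictor can do better.

**Lemma 4** *Take $k=\min\{d+l,M,\lceil\epsilon^{-2}\rceil\}$ in Lemma 2. There is a predictor, aggregating at most $(3T)^{Ml}$ ridge regressions, with*

$$\mathcal E\lesssim B_2:=\beta^2T+Ml+mk+\operatorname{tr}\Lambda.$$

We use it with the selection rule of step 3, choose $\epsilon$ to minimize $B_2$, and set $\gamma=\sqrt{KT/B_2}$.

### Regret Analysis

**Theorem 1** *For every influence matrix $W$ and all $M,d,l,K,T$,*

$$\frac{\epsilon_TT}{23\sqrt{\mathcal L}}\;\le\;\mathbf R^*(T)\;\lesssim\;\sqrt K\,\epsilon_TT. \tag{4}$$

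*The lower bound holds for a fixed sequence of users and two-item lists. If $l>k^*(\epsilon_T)$ or $l\ge M$, Algorithm 1 attains the upper bound in polynomial time. If $l=0$, the predictor of Lemma 4 does so.*

The theorem also holds with standard Gaussian reward noise. It has several consequences.

First, the network can change the exponent of the regret. Consider independent users, uniform influence, and a third network in which users average over different halves of the population. For the third, take a Hadamard matrix with rows $h_1=\mathbf 1,h_2,\dots,h_N$. Set $w_1=\mathbf 1/N$ and $w_u=(\mathbf 1+h_u)/N$ for $u\ge2$. With $l\ge\max\{N,M\}$ and $M\le T$, Eq (3) gives the following orders.

| Network | $n_W(\delta)$ for $T^{-1/2}\le\delta\le1$ | $\epsilon_TT$ |
|---|---|---|
| Independent users | $N$ | $\min\{T,\ (N+M)^{1/4}T^{3/4},\ \sqrt{NMT}\}$ |
| Hadamard, $N>T$ | $\delta^{-2}$ | $T^{3/4}+M^{1/3}T^{2/3}$ |
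| Uniform influence | $1$ | $\sqrt{MT}$ |

To verify the middle row, take the trace in Eq (2) and apply Cauchy–Schwarz. For every network and every positive diagonal $\Lambda$, this gives

$$n_W(\delta)\le\delta^{-2}\operatorname{tr}\Lambda\,\max_u\|w_u\|_{\Lambda^{-1}}^2. \tag{5}$$

For the Hadamard network and $\Lambda=I$, the right side is $2/\delta^2$. Conversely, $m$ nonconstant rows $h_u/\sqrt m$ form a matrix satisfying Eq (2) with $\delta=m^{-1/2}$. This network is within $N^{-1/2}$ of uniform influence in operator norm, yet its regret is polynomially larger.

Second, the squared weights in the FactorUCB bound yield a polynomial gain on both sides. Let $\kappa=N\max_u\|w_u\|^2$, which equals $N/\Delta$ when everyone averages $\Delta$ neighbors equally. Eq (5) gives $U_k\le\kappa/\epsilon^2$ and $k^*\le\sqrt\kappa/\epsilon$. Hence, in any dimension, Algorithm 1 has

$$\mathbf R(T)\lesssim\sqrt K\big(\kappa^{1/4}T^{3/4}+\kappa^{1/6}M^{1/3}T^{2/3}\big).$$

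Third, the standard analysis with a common ridge parameter $\lambda$ does not give these rates, even for $d=1$ and $l=0$. Take two disjoint Hadamard networks of sizes $T$ and $T^2$. The penalty $\lambda\|\Theta\|_F^2$ can be as large as $\lambda T^2$. One visit from each user of the small network, with feature one, makes the log-determinant at least $(T-1)\ln(1+1/(\lambda T))$. Their sum is $\Omega(T)$ for every $\lambda$, so the resulting bound is vacuous. In contrast, spreading weight one evenly over each component in Eq (5) gives $n_W(\delta)\le4/\delta^2$. Theorem 1 then gives regret $\lesssim\sqrt K\,T^{3/4}$.

Fourth, each of our two lower-bound constructions can reveal one side of the factorization to the learner. For bounded lists, learning both sides from scratch therefore costs only logarithmic factors more than the harder of the two one-sided problems.

## Conclusions

We characterized the minimax regret of factorization bandits on every known influence network, up to logarithmic factors for lists of bounded length. Two gaps remain. The bounds differ by $\sqrt K$, so they do not settle the case of long lists. When $1\le l\le k^*(\epsilon_T)$ and $l<M$, our optimal predictor takes time exponential in $Ml$, and Algorithm 1 is only guaranteed the optimal rate for unrestricted dimension. The results are theoretical, and we have not optimized the logarithmic factors or running times.

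## Supplementary Material

### Properties of the Weights

Let $m=|P|$ and $G=W_P^{\mathsf T}\Lambda^{-1}W_P$. Since $\ln\det G\ge\ln\det(W_P^{\mathsf T}W_P)-m\ln\max_j\lambda_j$, the function $\Psi_P$ diverges at infinity and at the boundary of the positive orthant. It therefore has a minimizer.

Let $y_j^{\mathsf T}$ be row $j$ of $W_P$, and define

$$\tau_j(P,\Lambda)=y_j^{\mathsf T}G^{-1}y_j=\max\{x_j^2:x\in E_P,\ \|x\|_{\Lambda^{-1}}\le1\}.$$

This is nondecreasing in $P$ and in $\Lambda$, and homogeneous of degree one in $\Lambda$. At a minimizer,

$$\lambda_j(\lambda_j-1/N)=\tau_j(P,\Lambda). \tag{6}$$

Thus $\lambda_j\ge1/N$. Since $\sum_j\tau_j/\lambda_j=m$, we also have $\operatorname{tr}\Lambda_P=m+1$.

*The weights increase with the panel.* Let $P\subseteq P'$, and let $\lambda,\lambda'$ solve the respective equations. Choose $j$ maximizing $\alpha=\lambda_j/\lambda_j'$. Then

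$$\lambda_j(\lambda_j-1/N)\le\alpha\,\tau_j(P',\Lambda')=\lambda_j(\lambda_j'-1/N),$$

so $\alpha\le1$. Taking $P=P'$ also proves uniqueness.

To compute the weights, iterate $\lambda_j\leftarrow(\lambda_j/N+\tau_j)^{1/2}$. This map is monotone and homogeneous of degree $1/2$. Each step therefore at least halves the sup-norm error in $\ln\lambda$.

Finally, evaluate $G$ at $\Lambda_P$ and set $\Theta_P=G^{-1/2}W_P^{\mathsf T}\Lambda_P^{-1}$. Column $j$ has squared norm $\tau_j/\lambda_j^2\le1$, so $\Theta_P$ is admissible. The rows of $\Theta_P\Lambda_P^{1/2}$ form an orthonormal basis of $\Lambda_P^{-1/2}E_P$. Consequently,

$$\|\Theta_Py\|\le\min\{\|y\|_1,\|y\|_{\Lambda_P^{-1}}\}\ \text{ for all }y,\qquad \|\Theta_Px\|=\|x\|_{\Lambda_P^{-1}}\ \text{ for }x\in E_P. \tag{7}$$

### Proof of Lemma 1

*Part (a).* Suppose $w_u\notin E_P$, and write $\Lambda=\Lambda_P$ and $\rho=\rho_u$. The diagonal matrix $\Lambda'-\Lambda$ is nonnegative and has trace one. Set

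$$\rho'=\Lambda\Lambda'^{-1}\rho,\qquad \rho''=(\Lambda'-\Lambda)\Lambda'^{-1}\rho.$$

Then $\|\rho'\|_{\Lambda^{-1}}\le\|\rho\|_{\Lambda'^{-1}}\le2\delta$. By Cauchy–Schwarz,

$$\|\rho''\|_1^2\le\sum_j(\lambda_j'-\lambda_j)\cdot\sum_j(\lambda_j'-\lambda_j)\frac{\rho_j^2}{\lambda_j'^2}\le\|\rho\|_{\Lambda'^{-1}}^2\le4\delta^2.$$

*Upper bound in (b).* Assume $m=|P|\ge1$. The Gram determinant formula gives

$$\Psi_{P\cup\{u\}}(\Lambda')=\Psi_P(\Lambda')+\ln\|\rho_u\|_{\Lambda'^{-1}}^2.$$

Each addition therefore changes the minimum of $\Psi$ by at least $\ln(4\delta^2)$. The minimum for the empty panel is one. For the final panel,

$$1+m\ln(4\delta^2)\le\Psi_P(\Lambda_P)\le m+1+\ln\det G,$$

so $\det G\ge\delta^{2m}$. The matrix $G$ is the Gram matrix of the vectors $\Theta_Pw_u$, $u\in P$, which have norm at most one. Hence $\det G\le1$, which forces $\delta\le1$, and $\operatorname{tr}G\le m$.

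Let $p\ge1$ be the number of eigenvalues of $G$ that are at least $\delta^2/4$. Then

$$\delta^{2m}\le(\delta^2/4)^{m-p}(m/p)^p\le(\delta^2/4)^{m-p}e^{m/e}.$$

Since $\ln4-1/e>1$, this gives $p\ge m/(2\ell)$.

We use the following case of restricted invertibility (Spielman and Srivastava 2012): an $m\times m$ orthogonal projection of rank $p$ has a principal submatrix of order $\lfloor p/4\rfloor$ whose least eigenvalue is at least $p/(4m)$. Our $G$ dominates $\delta^2/4$ times such a projection. So $\lfloor p/4\rfloor$ of the vectors $\Theta_Pw_u$ form a matrix $Y$ with least singular value at least $\delta'=\delta/\sqrt{32\ell}$.

With $Y^+$ the pseudoinverse, $\delta'Y^+\Theta_P$ is admissible and satisfies Eq (2) at scale $\delta'$. Therefore

$$n_W(\delta')\ge\max\{1,\lfloor p/4\rfloor\}\ge p/7\ge m/(14\ell).$$

*Lower bound in (b).* Suppose $j\ge2(m+1)$ users satisfy Eq (2) at scale $7\delta$. Collect their decompositions from (a) as columns, so that $7\delta I_j=\Theta^0(C+R'+R'')$ with $\operatorname{rank}C\le m$. Multiply by the orthogonal projection whose kernel is the range of $\Theta^0C$, and take traces. By Eq (1),

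$$\tfrac72\delta j\le7\delta(j-m)\le2\delta\sqrt{(m+1)j}+2\delta j\le(2+\sqrt2)\delta j,$$

which is a contradiction. ∎

### Proof of Lemma 2

Set $k_0=k$ and $k_{j+1}=\lceil k_j/2\rceil$, stopping at the first $J$ with $k_J=1$. Run the greedy procedure successively at the thresholds $\delta_j=\epsilon\sqrt{32\mathcal Lk_j}$. This gives nested panels $P_j$, spans $E_j$, increasing weights $\Lambda_j$, and residuals $\rho_j=\rho_j'+\rho_j''$ for each user. By Lemma 1, $|P_j|\le14\mathcal L\,n_W(\epsilon\sqrt{k_j})$.

Take $E=E_0$ and $\Lambda=\sum_{j=0}^Jk_j\Lambda_j$. The claims about $m$ and the traces follow. Define

$$c_u=w_u-\rho_0,\quad z_u=\rho_J'',\quad s_u=\rho_0-z_u,\quad s_u'=\rho_0',\quad s_u''=\rho_0''-z_u.$$

The difference $\rho_{j-1}-\rho_j$ lies in $E_j$. Apply Eq (7) to its four parts, using $\Lambda_{j-1}\preceq\Lambda_j$:

$$\|\rho_{j-1}-\rho_j\|_{\Lambda_j^{-1}}\le4\delta_{j-1}+4\delta_j\le10\delta_j.$$

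Its $\Lambda^{-1}$ norm is therefore at most $10\delta_j/\sqrt{k_j}=10\delta_J$. Since $s_u=\sum_{j=1}^J(\rho_{j-1}-\rho_j)+\rho_J'$, the bounds on $s_u,z_u,s_u',s_u''$ all hold with $\beta=(10J+4)\delta_J$.

If $P_0$ is empty, then $c_u=0$. Otherwise $\delta_0\le1$, and Eq (7) gives $\|c_u\|_{\Lambda_0^{-1}}\le1+4\delta_0\le5$. ∎

### Ridge Regression

For every real sequence $y$, we have the identity (Zhdanov and Kalnishkan 2013)

$$\sum_t\frac{(y_t-\mathsf F_t[y])^2}{1+\omega_t}=\min_b\Big\{\|b\|^2+\sum_t(y_t-b^{\mathsf T}\psi_t)^2\Big\}. \tag{8}$$

Indeed, adding observation $t$ raises the minimum by exactly the $t$-th term on the left.

Let $\Omega=\ln\det A_{T+1}=\sum_t\ln(1+\omega_t)$. At most $\Omega/\ln2$ trials have $\omega_t>1$.

Suppose $y_t=\mu_t+\eta_t$, where $\mu_t$ and $\psi_t$ are determined before $\eta_t$, and $\eta_t$ has conditional mean zero and conditional variance at most one. Take expectations in Eq (8) and use $\omega/(1+\omega)\le\ln(1+\omega)$. For every fixed $b$, we obtain

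$$\mathbb E\sum_t\frac{(\mu_t-\mathsf F_t[y])^2}{1+\omega_t}\le\|b\|^2+\mathbb E\sum_t(\mu_t-b^{\mathsf T}\psi_t)^2+\mathbb E\,\Omega. \tag{9}$$

Suppose also that $\psi_t=(\psi_t^1,\psi_t^2)$, where the first blocks lie in a subspace of dimension $n$ and have squared norm at most $50$. Fischer's determinant inequality gives

$$\Omega\le n\ln(1+50T)+\sum_t\|\psi_t^2\|^2. \tag{10}$$

### Proof of Lemma 3

Let $p_t,q_t$ be the vectors of the chosen item, and let $\tilde s_t=s_{u_t}-\mathsf F_t[s]$. Eq (10) gives $\Omega\le Mm\ln(1+50T)+\beta^2T$.

*The ridge stage.* Put $\mu_t=\phi_{a_t}^{\mathsf T}\Theta(c_{u_t}+z_{u_t})$ and $y_t=\mu_t+r_t-f_t$, and let $\xi_t=\mu_t-\mathsf F_t[y]$. The forecast is linear and uses only earlier trials with the same item. Hence

$$f_t=\mathsf F_t[r]+h_t^*+\xi_t,\qquad h_t^*=\phi_{a_t}^{\mathsf T}\Theta\tilde s_t. \tag{11}$$

Apply Eq (9), placing $\Lambda_0^{1/2}\Theta^{\mathsf T}\phi_a$ in the first block of each item $a$ and zero in the second. By Eq (1),

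$$\mathbb E\sum_t\frac{\xi_t^2}{1+\omega_t}\le M(m+1)+\beta^2T+\mathbb E\,\Omega\lesssim B_1. \tag{12}$$

Next, apply Eq (8) to each coordinate of $\Lambda^{-1/2}s_{u_t}$, with $b=0$. Apply it also to each coordinate of $\Theta s_{u_t}$, placing the corresponding row of $\Theta(k\Lambda_0)^{1/2}$ in every item's second block. The latter choice leaves the residual $\Theta s_{u_t}''$. Summing over coordinates gives

$$\sum_t\frac{\|p_t\|^2}{1+\omega_t}\le\beta^2T,\qquad \frac1k\sum_t\frac{\|\Theta\tilde s_t\|^2}{1+\omega_t}\le M(m+1)+\beta^2T. \tag{13}$$

In particular, the chosen item fails to be regular in at most $\Omega/\ln2+2\beta^2T\lesssim B_1$ trials. Each contributes at most one to the squared error. All remaining sums are over regular trials, where $1+\omega_t\le2$.

*The matrix stage.* Let $X_t=e^H$ at the start of trial $t$. Put $g_t=r_t-\hat f_t$ and $Z_t=\frac{g_t}{4}(p_tq_t^{\mathsf T}+q_tp_t^{\mathsf T})$. Since $p_t\perp q_t$ and $|g_t|\le2$, the operator norm of $Z_t$ is at most $1/2$. Thus $\ln(I+Z_t)\succeq Z_t-Z_t^2$.

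The Golden–Thompson inequality gives $\operatorname{tr}X_{t+1}\le\operatorname{tr}X_t+\langle X_t,Z_t\rangle$, and $\operatorname{tr}X_1=1$. For every $X\succeq0$, the Gibbs variational inequality gives $\operatorname{tr}e^H\ge\langle X,H\rangle-\operatorname{tr}(X\ln X)$. Combining these at the final $H$ yields

$$\sum_t\langle X-X_t,Z_t\rangle\le1+\operatorname{tr}\big(X\ln((N+M)X)\big)+\sum_t\langle X,Z_t^2\rangle. \tag{14}$$

Choose $X=\Gamma^{\mathsf T}\Gamma$, where $\Gamma=(\Theta\Lambda^{1/2},\ \sqrt k\,\Phi)$. Then $\operatorname{tr}X\le\operatorname{tr}\Lambda+Mk$, which is polynomial in $N$ and $M$. So the entropy term in Eq (14) is $\lesssim B_1$. Also $\Gamma p_t=\Theta\tilde s_t$ and $\Gamma q_t=\phi_{a_t}$. It follows that $p_t^{\mathsf T}Xq_t=h_t^*$ and

$$\langle X,Z_t^2\rangle\le\tfrac14\big(\|\Theta\tilde s_t\|^2/k+\|p_t\|^2\big).$$

Writing $h_t=p_t^{\mathsf T}X_tq_t$, Eqs (13) and (14) give $\sum_tg_t(h_t^*-h_t)\lesssim B_1$.

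*Combining the stages.* Since $f_t\in[-1,1]$, the projection inequality for clipping and Eq (11) give

$$(f_t-\hat f_t)^2\le(f_t-\hat f_t)(h_t^*-h_t+\xi_t).$$

Therefore $(f_t-\hat f_t)^2\le2(f_t-\hat f_t)(h_t^*-h_t)+\xi_t^2$. Regularity, $h_t$ and $h_t^*$ are determined before $r_t$, and the conditional mean of $g_t$ is $f_t-\hat f_t$. Summing, taking expectations and using Eq (12) proves the lemma. ∎

### Proof of Lemma 4

Take a $1/T$-net of the unit ball of $\mathbb R^l$ with at most $(3T)^l$ points. For each assignment of net points $v_a'$ to the items, put $\phi_a'=(x_a,v_a')$. Run ridge regression on the rewards with features

$$\psi_t=\big(\Lambda_0^{-1/2}c_{u_t},\ \Lambda^{-1/2}s_{u_t}\big)\otimes\phi_{a_t}',$$

and clip its predictions.

We have $\|\phi_a'\|^2\le2$. The first blocks span dimension at most $m\min\{d+l,M\}$. This equals $mk$, because $m=0$ whenever $k=\lceil\epsilon^{-2}\rceil$. Eq (10) gives $\Omega\lesssim mk+\beta^2T$.

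Consider an assignment with $\|v_a'-v_a\|\le1/T$ for all $a$. Let $b$ be the vectorization of $(\Theta\Lambda_0^{1/2},\Theta\Lambda^{1/2})$. Then $\|b\|^2\le2\operatorname{tr}\Lambda$ and

$$|f_t-b^{\mathsf T}\psi_t|\le1/T+\sqrt2\,\beta\le3\beta.$$

Apply Eq (9) to the trials with $\omega_t\le1$, and charge at most four to each other trial. This shows that the expected total squared error of this regression is $\lesssim\beta^2T+mk+\operatorname{tr}\Lambda$.

The square loss on $[-1,1]$ is $1/8$-exp-concave. Exponentially weighted averaging therefore exceeds the cumulative loss of any of these regressions by at most $8Ml\ln(3T)$ (Cesa-Bianchi and Lugosi 2006). In expectation, differences of square losses equal differences of squared errors, which proves the lemma. ∎

### Proof of Theorem 1

*Upper bound.* For the selection rule in step 3, the conditional expected regret of a trial is at most $2K/\gamma$ plus $\gamma$ times the conditional expectation of $(\hat f_t-f_t)^2$ (Foster and Rakhlin 2020, Lemma 3). With our choices of $\gamma$, the two algorithms have regret $\lesssim\sqrt{KTB_1}$ and $\lesssim\sqrt{KTB_2}$.

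If $\epsilon_T=1$, the claim is trivial. Otherwise, let $\epsilon\le1$ be the power of two in $(\epsilon_T,2\epsilon_T]$. Then $D(\epsilon)\le\epsilon^2T$, so it suffices to show that $B_1$ or $B_2$ is $\lesssim\epsilon^2T+D(\epsilon)$. Write $k^*=k^*(\epsilon)\ge1$.

Suppose first that $k:=\min\{k^*+1,M\}$ is at most $l$. This includes the cases $l>k^*(\epsilon_T)$ and $l\ge M$. Then $U_k\le D(\epsilon)$ and $Mk\le2D(\epsilon)$. If $k=k^*+1$, then $n_W(\epsilon\sqrt k)<k$. If $k=M$, then $Mn_W(\epsilon\sqrt k)\le U_k$. In both cases, Lemma 2 gives the required bound on $B_1$.

Otherwise $l\le k^*$, so $Ml\le D(\epsilon)$. Take $k$ as in Lemma 4. Then $mk\lesssim U_k\le D(\epsilon)$. Moreover, $j=\min\{k,\lfloor\epsilon^{-2}\rfloor\}$ satisfies $j\ge k/2$ and $n_W(\epsilon\sqrt j)\ge1$, so $k\le2U_k$. This gives the required bound on $B_2$. When $l=0$, there is only one regression, and the running time is polynomial.

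*Lower bound.* Fix $\epsilon<\epsilon_T$, so that $D(\epsilon)\ge\epsilon^2T$, and put $g=\epsilon/\sqrt{8\mathcal L}$. Reserve one item with factor zero. We construct $Q\ge D(\epsilon)/4$ user–item pairs whose means are $g$ times independent uniform signs. The observed features will not depend on the signs.

Suppose the item term in Eq (3) is the larger one. Let $k=\min\{l,k^*(\epsilon)\}$. Take $k$ users and a matrix $\Theta^0$ satisfying Eq (2) at scale $\epsilon\sqrt k$. Place $\Theta^0$ in $k$ latent coordinates of $\Theta$, and set its other entries to zero. Give each unreserved item $x_a=0$ and $v_a=g\sigma_a/(\epsilon\sqrt k)$, with $\sigma_a\in\{\pm1\}^k$ in those coordinates. This yields $Q=(M-1)k$ pairs, and every instance is admissible.

Otherwise, let $k\le\min\{d+l,M\}$ attain the maximum in the user term. Take $m=n_W(\epsilon\sqrt k)$ users and the corresponding $\Theta^0$. Let $k'=\min\{k,M-1\}\ge k/2$, and give $k'$ unreserved items the factors $e_1,\dots,e_{k'}$ and all other items the factor zero. For a uniform sign matrix $\Sigma\in\{\pm1\}^{k'\times m}$, set

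$$\Theta=\frac{g}{\epsilon\sqrt k}\,\Sigma\Theta^0,$$

padded with zero rows. This yields $Q=k'm$ pairs. By Hoeffding's inequality, all entries of $\Sigma\Theta^0$ have magnitude at most $\sqrt{2\mathcal L}$, except with probability $2MNe^{-\mathcal L}\le1/8$. When they do, $\Theta$ is admissible.

In either construction, present the $Q$ pairs cyclically. Each list contains the pair's item and the zero item, and rewards take the values $\pm1$. A wrong choice costs $g$.

Before any trial, the current pair has appeared at most $T/Q$ times. Fix the other signs. The KL divergence between the histories under the two values of the current sign is at most

$$3g^2T/Q\le\frac{3}{2\mathcal L}\le\frac12.$$

By Pinsker's inequality, the learner chooses wrongly with probability at least $1/4$ on average over this sign. Its average regret is therefore at least $gT/4$. Inadmissible instances contribute at most $gT/8$ to this average, so some admissible instance has regret at least $gT/8$. Letting $\epsilon\uparrow\epsilon_T$ proves Eq (4).

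*Gaussian noise.* The KL divergence per observation becomes $2g^2$, so the lower bound is unchanged. For the upper bound, couple the noise with its symmetric truncation at $\sqrt{4\ln(2T)}$. The two runs differ with probability at most $1/T$. Dividing the truncated rewards by $1+\sqrt{4\ln(2T)}$ gives an admissible instance with rewards in $[-1,1]$, at the cost of one more logarithmic factor. ∎
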